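# Shrinkage Structure of Continuum Regression

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The filter factors of partial least squares (PLS) with $m$ latent factors are known to cross the level one exactly $m$ times. This paper extends that theorem to continuum regression (CR), the family with parameter $\gamma>0$ that leads from least squares through PLS ($\gamma=1$) to principal components regression. We assume distinct eigenvalues $\lambda_1>\dots>\lambda_p>0$, a response that is orthogonal to no principal component, and $m<p$. For $p\ge3$, CR has exactly $m$ crossings for all responses and all $m$ if and only if $\gamma\le\lambda_1/(\lambda_1-\lambda_p)$. For each $\gamma>1$ we determine all strict shrinkage patterns that occur as the design and the response vary. They are those with at most $m$ crossings, with the last filter factor below one, and with some filter factor of index at least $m$ above one.

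*Key words:* continuum regression, filter factors, partial least squares, rational Krylov subspace, Ritz values, shrinkage estimators

## 1. Introduction

Regression methods for nearly collinear data can be compared through their filter factors, the numbers by which they multiply the least squares (LS) solution along the principal axes. For ridge regression and principal components regression (PCR) these numbers lie in $[0,1]$. PLS is different. Lingjærde & Christophersen (2000, theorem 4) proved that with $m$ latent factors its filter factors fall into $m+1$ consecutive non-empty blocks, alternately below and above one. Butler & Denham (2000) found the same alternation, and other proofs were given by Krämer (2007) and Blazère *et al.* (2014).

Two later results are closest to ours. Foschi (2025, theorem 2.4) proved the converse for PLS: every pattern with $m$ crossings that ends below one occurs for some response. Björkström (2010) carried the alternation over to a class of iterated methods that can be analysed with Krylov sequences. A natural next case is the CR family of Stone & Brooks (1990), in which PLS is the point $\gamma=1$. The first CR factor is of ridge type (Sundberg, 1993; De Jong & Farebrother, 1994; Björkström & Sundberg, 1999), and related formulae exist for later factors (see Zhou, 2019). The ridge constant, however, changes from factor to factor and depends on the response.

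Here we prove an oscillation theorem for all $\gamma>0$, assuming distinct eigenvalues and non-zero Fourier coefficients. It covers every smooth criterion that increases with correlation and variance, and it shows exactly how crossings can be lost (theorem 3). For each design with $p\ge3$ we find the exact range of $\gamma$ on which the PLS alternation always holds (theorem 4). For each $\gamma>1$ we show that the restrictions in theorem 3 are the only ones valid for all designs (theorem 5). Thus PLS is the last member of the continuum for which the alternation is universal.

At $\gamma=1$ our statements reduce to known ones. For $\gamma<1$ there may be some overlap with Björkström's class, which is not compared with ours in detail. The main new content concerns $\gamma>1$, where the alternation is false in general. There the filter is a rational function which can have poles between the eigenvalues, and we show that each such pole shares its gap with a Ritz value.

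## 2. Preliminaries

Let $X$ be an $n\times p$ matrix of rank $p$ and $y$ a response vector. Put $A=X^{\mathrm T}X$ and $s=X^{\mathrm T}y$, so that $\hat b_{\rm LS}=A^{-1}s$. Let $u_i$, $v_i$ be the left and right singular vectors of $X$, with singular values $\sqrt{\lambda_i}$, and let $f_i=u_i^{\mathrm T}y$ be the Fourier coefficients. Except in section 6 we assume

$$\lambda_1>\dots>\lambda_p>0,\qquad f_i\ne0\ \text{ for all } i,\qquad 1\le m<p. \tag{1}$$

In particular, no eigenvector of $A$ is orthogonal to $s$. All results are algebraic, and no model for the noise is used.

For $c\ne0$ define

$$r(c)=\frac{(c^{\mathrm T}s)^2}{c^{\mathrm T}Ac},\qquad \rho(c)=\frac{c^{\mathrm T}Ac}{c^{\mathrm T}c}.$$

For centred data and $\|c\|=1$, these are proportional to the squared correlation of $Xc$ with $y$ and to the variance of $Xc$. Given weight vectors $c_1,\dots,c_k$, write

$$\mathcal V_k=\operatorname{span}\{c_1,\dots,c_k\},\qquad \mathcal Z_k=(A\mathcal V_k)^\perp,\qquad \mathcal U_k=\operatorname{span}\{s\}+A\mathcal V_k,$$

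with $\mathcal V_0=\{0\}$. CR chooses $c_k$ as a unit vector in $\mathcal Z_{k-1}$ that maximizes $r(c)\rho(c)^\gamma$. If there are several maximizers, any of them may be used.

More generally, we allow step $k$ to maximize $F_k(r(c),\rho(c))$, where $F_k$ is continuous on $[0,\infty)\times(0,\infty)$ and has continuous positive partial derivatives on $(0,\infty)^2$. We call these *monotone criteria*; the idea is due to Björkström & Sundberg (1999).

Signs are chosen so that $a_k=c_k^{\mathrm T}s\ge0$, and we put $\rho_k=\rho(c_k)$. The estimator with $m$ factors minimizes $\|y-Xb\|$ over $\mathcal V_m$, and equals

$$\hat b_m=\sum_{k=1}^m\frac{a_k}{\rho_k}\,c_k. \tag{2}$$

Only one property of the weights will be needed. Unit vectors $c_k\in\mathcal Z_{k-1}$, $k=1,\dots,m$, form a *ridge sequence* with real constants $\kappa_k$ if, for each $k$, the matrix $Q_k=I-\kappa_kA$ is positive definite on $\mathcal Z_{k-1}$ and

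$$Q_kc_k-\alpha_ks\in A\mathcal V_{k-1}\quad\text{for some }\alpha_k>0. \tag{3}$$

Taking the inner product with $c_k$ gives $\alpha_ka_k=1-\kappa_k\rho_k>0$.

**Lemma 1**
*A ridge sequence satisfies $\mathcal V_k\subseteq\mathcal U_k$ and $Q_k\mathcal V_k\subseteq\mathcal U_{k-1}$.*

*Proof.* By (3), $c_k\in\kappa_kAc_k+\mathcal U_{k-1}\subseteq\mathcal U_k$, which gives the first inclusion. For the second, $Q_kc_k\in\mathcal U_{k-1}$ by (3), and $Q_k\mathcal V_{k-1}\subseteq\mathcal V_{k-1}+A\mathcal V_{k-1}\subseteq\mathcal U_{k-1}$. ∎

The known ridge formulae have an exceptional case, in which the response is orthogonal to a leading eigenvector of the reduced problem (see Zhou, 2019, remark 2). The next proof shows that under (1) this never happens.

**Lemma 2**
*Monotone criteria produce a ridge sequence. If step $k$ uses CR with parameter $\gamma$, then*

$$\kappa_k=\frac{1-1/\gamma}{\rho_k}. \tag{4}$$

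*Proof.* Suppose that $c_1,\dots,c_{k-1}$ form a ridge sequence. Choose an orthonormal basis $(z_l)$ of $\mathcal Z_{k-1}$ that diagonalizes the form $c^{\mathrm T}Ac$, and let $\nu_l=z_l^{\mathrm T}Az_l$. Then $Az_l-\nu_lz_l=Aw$ for some $w\in\mathcal V_{k-1}$.

If $z_l^{\mathrm T}s=0$, then $z_l$ is orthogonal to $\mathcal U_{k-1}$, and hence to $\mathcal V_{k-1}$ by lemma 1. This gives $w^{\mathrm T}Aw=w^{\mathrm T}Az_l-\nu_lw^{\mathrm T}z_l=0$. So $z_l$ is an eigenvector of $A$ orthogonal to $s$, contrary to (1). We may therefore take all $z_l^{\mathrm T}s>0$.

Write $c_k=\sum x_lz_l$. Changing the sign of a negative $x_l$ would preserve $\rho$ and increase $r$. Hence all $x_l\ge0$, and $a_k>0$. Put $\gamma=(\rho\,\partial_\rho F_k)/(r\,\partial_rF_k)>0$, evaluated at $c_k$. For CR this is the given parameter. Stationarity on $\mathcal Z_{k-1}$ means that

$$\frac{s}{a_k}-\frac{Ac_k}{\rho_k}+\gamma\Big(\frac{Ac_k}{\rho_k}-c_k\Big)\in A\mathcal V_{k-1}.$$

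This is (3), with $\kappa_k$ as in (4) and $\alpha_k=1/(\gamma a_k)$. The inner product of (3) with $z_l$ gives $(1-\kappa_k\nu_l)x_l=\alpha_kz_l^{\mathrm T}s>0$. Thus $1-\kappa_k\nu_l>0$ for every $l$. ∎

## 3. Filter factors

The filter factors $\omega_1,\dots,\omega_p$ are defined by

$$\hat b_m=\sum_{i=1}^p\omega_i\frac{f_i}{\sqrt{\lambda_i}}\,v_i.$$

The Ritz values $\theta_1\ge\dots\ge\theta_m$ are the eigenvalues of $W^{\mathrm T}AW$, where the columns of $W$ are an orthonormal basis of $\mathcal V_m$.

For PLS, $\mathcal V_m$ is the Krylov space spanned by $s,As,\dots,A^{m-1}s$. We use the following facts about that case, valid under (1) (Lingjærde & Christophersen, 2000, theorems 1 and 2). The filter factors are $1-\prod_j(1-\lambda_i/\theta_j)$, and

$$\lambda_1>\theta_1>\dots>\theta_m>\lambda_p,\qquad \theta_j<\lambda_j,\qquad \text{each }(\theta_{j+1},\theta_j)\text{ contains an eigenvalue}. \tag{5}$$

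For a ridge sequence put $D_k(\lambda)=\prod_{j\le k}(1-\kappa_j\lambda)$. Its *poles* are the numbers $1/\kappa_k$ with $\kappa_k\ne0$, counted with multiplicity. We call the sequence *regular* if no pole is an eigenvalue of $A$.

**Theorem 1**
*For a regular ridge sequence the Ritz values satisfy (5), and*

$$\omega_i=1-\prod_{k=1}^m\frac{1-\lambda_i/\theta_k}{1-\kappa_k\lambda_i},\qquad i=1,\dots,p. \tag{6}$$

*Proof.* Put $h_k=D_k(A)^{-1}s$. With $\pi$ ranging over polynomials, we claim that

$$\mathcal V_k=\{\pi(A)h_k:\deg\pi<k\},\qquad \mathcal U_k=\{\pi(A)h_k:\deg\pi\le k\}. \tag{7}$$

This holds for $k=0$. Given the claim for $k-1$, lemma 1 yields $\mathcal V_k\subseteq Q_k^{-1}\mathcal U_{k-1}$, and equality holds because $\dim\mathcal V_k=k$. This is the first identity. The second follows since $s=D_k(A)h_k$ and $D_k(0)=1$.

Now write $\hat b_m=\pi(A)h_m$ and $N(\lambda)=D_m(\lambda)-\lambda\pi(\lambda)$. Then $s-A\hat b_m=N(A)h_m$, so $1-\omega_i=N(\lambda_i)/D_m(\lambda_i)$. The normal equations state that

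$$\sum_{i=1}^p(v_i^{\mathrm T}h_m)^2N(\lambda_i)\ell(\lambda_i)=0\quad\text{whenever }\deg\ell<m. \tag{8}$$

Choose $\tilde y$ with $X^{\mathrm T}\tilde y=h_m$. It satisfies (1), and by (7) its Krylov space is $\mathcal V_m$. Since $N(0)=1$, we can write $N=1-\lambda\tilde\pi$ with $\deg\tilde\pi<m$. Then (8) says that $\tilde\pi(A)h_m$ is the PLS estimate for $\tilde y$. The quoted facts give (5) and $N(\lambda)=\prod_k(1-\lambda/\theta_k)$. ∎

Spaces of the form (7) are the rational Krylov spaces of Ruhe (1984). Least squares over such spaces has been studied for negative poles by Grimm (2019), Kindermann & Zellinger (2023) and Kindermann (2026), and the rational form of the residual is standard there. With negative poles the denominator in (6) is positive. By (4), CR with $\gamma>1$ has positive poles, so the signs in (6) require more information.

## 4. Ritz values and poles

For $l=1,\dots,p-1$, call $[\lambda_{l+1},\lambda_l)$ *gap $l$*. In the regular case, (5) shows that different Ritz values lie in different gaps.

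**Theorem 2**
*Every ridge sequence has the following properties for $k\le m$.*

*(a) $\kappa_k<1/\lambda_k$.*

*(b) If $\kappa_k\lambda_i=1$, then $v_i\in\mathcal V_k$ and $\omega_i=1$.*

*(c) If the sequence is regular and $1/\kappa_k$ lies in gap $j$, then $j\le k-1$, and each of the gaps $1,\dots,j$ contains a Ritz value.*

*Proof.* The space $\mathcal Z_{k-1}$ has dimension $p-k+1$, so it contains a unit vector $c$ in the span of $v_1,\dots,v_k$. We have $\rho(c)\ge\lambda_k$ and $\kappa_k\rho(c)<1$, which proves (a).

Let $\mathcal W=\mathcal U_{k-1}^\perp$. This space has dimension at least $p-k$ and lies in $\mathcal Z_{k-1}$, so $Q_k$ is positive definite on it. By lemma 1,

$$w^{\mathrm T}Q_kv=0\qquad(w\in\mathcal W,\ v\in\mathcal V_k).$$

It follows that $\mathcal W\cap\mathcal V_k=\{0\}$. Hence $\mathbb R^p=\mathcal V_k\oplus\mathcal W$, and this sum is orthogonal for the form $Q_k$.

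For (b), write $v_i=v+w$ accordingly. Since $Q_kv_i=0$, we get $0=w^{\mathrm T}Q_kv_i=w^{\mathrm T}Q_kw$, and so $w=0$. Then $v_i\in\mathcal V_m$, and the normal equation $v_i^{\mathrm T}(s-A\hat b_m)=0$ gives $\omega_i=1$.

In (c), the bound $j\le k-1$ follows from (a). The matrix $Q_k$ has $j$ negative eigenvalues and is positive definite on $\mathcal W$. By Sylvester's law of inertia, it is negative definite on a $j$-dimensional subspace of $\mathcal V_k\subseteq\mathcal V_m$. On that subspace $\rho(c)>1/\kappa_k$, so the Courant–Fischer theorem gives

$$\theta_j>1/\kappa_k>\lambda_{j+1}.$$

Thus $\theta_1,\dots,\theta_j$ lie in the first $j$ gaps. Being in different gaps, they occupy all of them. ∎

## 5. Shrinkage properties of continuum regression

By the number of *crossings* we mean the number of sign changes in $\omega_1-1,\dots,\omega_p-1$ after zero terms have been removed.

### 5.1. An example

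Take the eigenvalues $12,4,3,1$, let $m=3$, and let $s=v_1+\varepsilon v_2+\varepsilon^2v_3+\varepsilon^3v_4$. Fix $\gamma$ in one of the ranges of Table 1. Lemmas 3 and 4 in Appendix A show that for small $\varepsilon$ each gap has a Ritz value in its interior. For $\gamma\neq1$ the poles are close to $12g$, $4g$ and $3g$, where $g=\gamma/(\gamma-1)$. The signs then follow from (6).

Table 1. *Signs of $\omega_i-1$ in the example, for sufficiently small $\varepsilon$*

| Range of $\gamma$ | Poles in gap 1 | Poles in gap 2 | Signs | Crossings |
|---|---|---|---|---|
| $(0,4/3)$ | 0 | 0 | $+\,-\,+\,-$ | 3 |
| $(4/3,3/2)$ | 1 | 0 | $-\,-\,+\,-$ | 2 |
| $(3/2,4)$ | 2 | 0 | $+\,-\,+\,-$ | 3 |
| $(4,\infty)$ | 1 | 1 | $+\,+\,+\,-$ | 1 |

The second and fourth patterns are impossible for PLS with three factors. The table also shows that the number of crossings need not be monotone in $\gamma$.

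### 5.2. The oscillation theorem

A set $C\subseteq\{1,\dots,p-1\}$ divides $1,\dots,p$ into $|C|+1$ consecutive blocks, by cutting after each element of $C$. We say that the filter factors *follow* $C$ if

$$(-1)^{\#\{l\in C:\ l\ge i\}}\,(1-\omega_i)\ge0,\qquad i=1,\dots,p. \tag{9}$$

Thus $\omega_i\le1$ on the last block, $\omega_i\ge1$ on the one before it, and so on. If all the inequalities are strict, we call $C$ the *pattern* of the filter factors. Define

$$\mathcal P_m=\{C\subseteq\{1,\dots,p-1\}:\ 1\le|C|\le m\le\max C\}.$$

**Theorem 3**
*Assume (1), and let $\hat b_m$ come from a ridge sequence, for instance from CR with any $\gamma>0$ or from any monotone criteria. Then the filter factors follow some $C\in\mathcal P_m$. In particular, there are at most $m$ crossings.*

*Suppose further that the sequence is regular, as it must be if no $\omega_i$ equals one. Let $G$ be the set of gaps that contain a Ritz value, and $O$ the set of gaps that contain an odd number of poles. Then $O\subseteq G$, one may take $C=G\setminus O$, and the number of crossings is exactly*

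$$m-|O|.$$

*Proof.* By theorem 2(b), the sequence is regular if no $\omega_i$ equals one.

Consider the regular case. We have $|G|=m$, so $\max G\ge m$. Theorem 2(c) gives $O\subseteq G\cap\{1,\dots,m-1\}$. Hence $C=G\setminus O$ contains $\max G$ and belongs to $\mathcal P_m$.

Suppose that $\lambda_i$ is not a Ritz value. The number of negative numerators in (6) is $\#\{l\in G:l\ge i\}$. By theorem 2(a) no pole lies in $(0,\lambda_p]$, so the number of negative denominators has the parity of $\#\{l\in O:l\ge i\}$. Since $O\subseteq G$, (9) holds strictly.

If $\lambda_i$ is a Ritz value, (9) holds with equality. In that case (5) shows that $i<p$. It also shows that $i\notin G$, because no eigenvalue would separate a Ritz value in gap $i$ from the Ritz value $\lambda_i$. So (9) is strict at the last index of every block, and there are exactly $|C|=m-|O|$ crossings.

Now take any ridge sequence, and let $P$ be the orthogonal projector on $\mathcal Z_{k-1}$. By (3), $c_k$ is the normalized solution $z\in\mathcal Z_{k-1}$ of $PQ_kz=Ps$. The requirements that $Ps\ne0$ and that $Q_k$ be positive definite on $\mathcal Z_{k-1}$ are open conditions. By induction on $k$, all constants near $(\kappa_1,\dots,\kappa_m)$ define ridge sequences, and the weights and filter factors depend continuously on the constants.

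Approximate the given constants by regular ones. Since $\mathcal P_m$ is finite, the same set $C$ occurs along a subsequence, and (9) passes to the limit. ∎

PLS has no poles, so $O$ is empty and we recover the $m+1$ blocks of Lingjærde & Christophersen. Their results on the first and last filter factors extend as follows.

**Corollary 1**
*For a regular ridge sequence:*

*(a) $\omega_i>1$ for some $i\ge m$.*

*(b) On the last block of $G\setminus O$, the filter factors lie in $(0,1]$ and decrease strictly with $i$.*

*(c) $\omega_1>1$ if the number of $k\le m$ with $\kappa_k\lambda_1<1$ is odd, and $\omega_1<1$ if it is even. For CR this is the number of factors with $\rho_k>(1-1/\gamma)\lambda_1$.*

*Proof.* For (a), take $i=\max G$. On the last block we have $\lambda_i\le\theta_m$. Since $\kappa_k<1/\lambda_k<1/\theta_k$, each function $(1-\lambda/\theta_k)/(1-\kappa_k\lambda)$ is non-negative on $[0,\theta_m]$ and decreases strictly from the value one. This proves (b). For (c), all $m$ numerators in (6) are negative when $i=1$, and the $k$th denominator is negative unless $\kappa_k\lambda_1<1$. ∎

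### 5.3. How far does the PLS alternation extend?

**Theorem 4**
*Fix $X$, consider responses satisfying (1), and put $\gamma_0=\lambda_1/(\lambda_1-\lambda_p)$.*

*(a) If $0<\gamma\le\gamma_0$, then CR has exactly $m$ crossings for every $y$ and every $m<p$. Every $C$ with $|C|=m$ is its pattern for some $y$.*

*(b) If $\gamma>\gamma_0$ and $p\ge3$, there is a $y$ for which CR with two factors has only one crossing.*

*Proof.* For $\gamma\le\gamma_0$ we have $1-1/\gamma\le\lambda_p/\lambda_1$. By (4),

$$\kappa_k\lambda_1\le\lambda_p/\rho_k\le1.$$

Suppose that $k\le m$ is the first index with $\kappa_k\lambda_1=1$. Then $\rho_k=\lambda_p$, so $c_k=\pm v_p$, and $Q_kc_k$ is a non-zero multiple of $v_p$ in $\mathcal U_{k-1}$. The first $k-1$ weights form a regular sequence. By (7), $v_p=\pi(A)h_{k-1}$ with $\deg\pi\le k-1\le p-2$. But $\pi$ must then vanish at $\lambda_1,\dots,\lambda_{p-1}$, which is impossible.

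Hence $\kappa_k\lambda_1<1$ for all $k$. The sequence is regular and $O$ is empty, so theorem 3 gives $m$ crossings. The two existence statements are proved in Appendix A. ∎

The threshold $\gamma_0$ exceeds one, and it tends to one as $\lambda_1/\lambda_p\to\infty$. Thus the alternation holds on all designs exactly when $\gamma\le1$.

### 5.4. Which patterns can occur beyond PLS?

For $\gamma>1$, no member of $\mathcal P_m$ can be removed from theorem 3.

**Theorem 5**
*Let $m<p$ and $C\in\mathcal P_m$.*

*(a) For every $\gamma>1$ there are $X$ and $y$ satisfying (1) for which CR with $m$ factors has pattern $C$.*

*(b) For every $X$ with distinct positive eigenvalues, there are $\gamma_1,\dots,\gamma_m>1$ and a $y$ satisfying (1) such that CR with parameter $\gamma_k$ at step $k$ has pattern $C$.*

*Proof.* See Appendix A.

Theorems 3–5 give the complete list of patterns for each $\gamma$, as the data vary. Their number is

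$$\binom{p-1}{m}\quad\text{for }0<\gamma\le1,\qquad\qquad \sum_{j=0}^m\binom{p-1}{j}-2^{m-1}\quad\text{for }\gamma>1.$$

The second expression counts the sets of size at most $m$ and removes the subsets of $\{1,\dots,m-1\}$.

On a fixed design, only one pattern remains when $\gamma$ is large. Put

$$H_k=\sum_{j\le k}\frac1{\lambda_j},\qquad \Delta=\min_{1\le k\le m}\Big(\frac1{\lambda_{k+1}}-\frac1{\lambda_k}\Big).$$

**Theorem 6**
*If $\gamma\ge1+H_m/\Delta$, then for every $y$ satisfying (1), CR has $\omega_i>1$ for $i\le m$ and $0<\omega_i<1$ for $i>m$.*

*Proof.* Let $g=\gamma/(\gamma-1)$. By (4) and theorem 2(a), $1/\rho_j<g/\lambda_j$.

The $c_j$ are $A$-orthogonal unit vectors. Hence $\sum_{j\le k}1/\rho_j$ is the trace of $(W^{\mathrm T}AW)^{-1}$ for an orthonormal basis $W$ of $\mathcal V_k$. By Cauchy interlacing this trace is at least $H_k$. For $2\le k\le m$ it follows that

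$$\kappa_k=\frac1{g\rho_k}>\frac{H_k-gH_{k-1}}{g}=\frac1{\lambda_k}-\frac{H_k}{\gamma}>\frac1{\lambda_{k-1}}.$$

Together with theorem 2(a), this places the $k$th pole in the interior of gap $k-1$. The first pole exceeds $\lambda_1$. So the sequence is regular and $O=\{1,\dots,m-1\}$. Moreover,

$$\frac1{\theta_m}=\sum_{j\le m}\frac1{\rho_j}-\sum_{j<m}\frac1{\theta_j}<gH_m-H_{m-1}=\frac1{\lambda_m}+\frac{H_m}{\gamma-1}\le\frac1{\lambda_{m+1}}.$$

Thus $\theta_m>\lambda_{m+1}$, $G=\{1,\dots,m\}$ and $C=\{m\}$. No $\lambda_i$ with $i>m$ is a Ritz value, and neither is any $\lambda_i$ with $i\in G$, by the proof of theorem 3. Theorem 3 and corollary 1(b) now give the result. ∎

### 5.5. Global shrinkage and fit

PLS is shorter than LS (De Jong, 1995; Goutis, 1996), and it fits at least as closely as PCR with the same number of factors (De Jong, 1993; see also Björkström, 2010). Unlike the alternation, both properties hold for all $\gamma>0$.

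**Theorem 7**
*Assume (1). For any ridge sequence, $\|\hat b_1\|<\dots<\|\hat b_m\|<\|\hat b_{\rm LS}\|$. With $d=\hat b_{\rm LS}-\hat b_m$, we have*

$$\|Xd\|^2\le\sum_{i>m}f_i^2\prod_{k=1}^m\Big(\frac{1-\lambda_i/\lambda_k}{1-\kappa_k\lambda_i}\Big)^2<\sum_{i>m}f_i^2, \tag{10}$$

*where the last sum is the corresponding quantity for PCR.*

*Proof.* For $z\in\mathcal Z_j$, (3) gives $z^{\mathrm T}c_j=\alpha_jz^{\mathrm T}s$. Taking $z=c_k$ with $k>j$ shows that $c_k^{\mathrm T}c_j=\alpha_ja_k>0$. By (2), the norms increase.

The normal equations give $d\in\mathcal Z_m$, so $d^{\mathrm T}c_j=\alpha_jd^{\mathrm T}s=\alpha_j\|Xd\|^2\ge0$. Hence $\|\hat b_{\rm LS}\|^2\ge\|\hat b_m\|^2+\|d\|^2$. If $d=0$, then $s\in A\mathcal V_m$, and lemma 1 gives $\mathcal V_m=A\mathcal V_m$. A proper invariant subspace would then contain $s$, contrary to (1).

In the regular case, the proof of theorem 1 shows that $\|Xd\|^2$ is the minimum of $\sum_if_i^2N(\lambda_i)^2/D_m(\lambda_i)^2$ over polynomials with $\deg N\le m$ and $N(0)=1$. The choice $N=\prod_{k\le m}(1-\lambda/\lambda_k)$ gives the first inequality in (10). It extends to all ridge sequences by the approximation used for theorem 3. By theorem 2(a), each ratio in (10) lies in $(0,1)$. ∎

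## 6. Final remarks

Each Ritz value contributes one crossing, as it does for PLS. A pole between two eigenvalues might be expected to contribute another. Theorem 2 rules this out, since maximizing the criterion forces a Ritz value into the same gap. Poles can therefore only cancel crossings. Near PCR they cancel all but one, and the $m$ leading directions are all expanded.

For $\gamma\le1$, assumption (1) is only a convenience. Let $\mathcal K$ be the smallest $A$-invariant subspace containing $s$, and let $m<\dim\mathcal K$. The invariance argument in theorem 7 shows, step by step, that $s\notin A\mathcal V_{k-1}$, so $a_k>0$. Stationarity gives (3) with $\kappa_k\le0$, and hence $c_k\in\mathcal K$. The problem restricted to $\mathcal K$ satisfies (1), so there are exactly $m$ crossings over its eigenvalues. For $\gamma>1$ a weight can have a component along an axis with $f_i=0$, and filter factors then need not exist.

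We have not determined the list of patterns when both the design and a single $\gamma$ between the thresholds of theorems 4 and 6 are prescribed. Nor do we claim that the threshold in theorem 6 is the smallest possible.

## Appendix A

We use responses that are nearly supported on a few principal axes. For PLS, responses of small support play a similar role in Foschi (2025).

Fix $X$, parameters $\gamma_1,\dots,\gamma_m>0$ and a permutation $i_1,\dots,i_p$ of $1,\dots,p$. For $\varepsilon>0$ choose $y$ with

$$s=\sum_{l=1}^p\varepsilon^{l-1}v_{i_l},$$

and run CR with parameter $\gamma_k$ at step $k$. Put $\kappa_k^*=(1-1/\gamma_k)/\lambda_{i_k}$. Call step $k$ *admissible* if $\kappa_k^*\lambda_i\ne1$ for all $i$, and $\kappa_k^*\lambda_{i_l}<1$ for all $l\ge k$. Let $P_k$ be the orthogonal projector on $\mathcal Z_k$. All limits below are taken as $\varepsilon\to0$.

**Lemma 3**
*If steps $1,\dots,k-1$ are admissible, then:*

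*(i) $c_j\to v_{i_j}$ up to sign and $\kappa_j\to\kappa_j^*$, for $j<k$;*

*(ii) $\varepsilon^{1-k}P_{k-1}s$ tends to a non-zero multiple of $v_{i_k}$.*

*Proof.* We use induction on $k$, statement (i) being empty for $k=1$.

Assume (i). The first $k-1$ weights then form a regular sequence for small $\varepsilon$, and $P_{k-1}$ tends to the projector on $\mathcal E=\operatorname{span}\{v_{i_l}:l\ge k\}$. Put $L(\lambda)=\prod_{j<k}(1-\lambda/\lambda_{i_j})$. The polynomial $D_{k-1}-L$ has degree at most $k-1$ and vanishes at zero. By (7), $s-L(A)h_{k-1}\in A\mathcal V_{k-1}$, so

$$P_{k-1}s=P_{k-1}L(A)D_{k-1}(A)^{-1}s.$$

The matrix $L(A)$ annihilates the first $k-1$ terms of $s$ and no others, and $D_{k-1}(A)$ has an invertible limit. This proves (ii).

Suppose that step $k$ is also admissible, and write $\gamma=\gamma_k$ and $\lambda=\lambda_{i_k}$. By (ii) and the convergence of $P_{k-1}$, every limit point of $c_k$ maximizes $x^2\rho^{\gamma-1}$ over the unit vectors $c\in\mathcal E$, where $x=c^{\mathrm T}v_{i_k}$ and $\rho=\rho(c)$.

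If $\gamma\le1$, the inequality $\rho\ge\lambda x^2$ gives $x^2\rho^{\gamma-1}\le|x|^{2\gamma}\lambda^{\gamma-1}$.

If $\gamma>1$, the matrix $I-\kappa_k^*A$ is positive definite on $\mathcal E$ and has eigenvalue $1/\gamma$ at $v_{i_k}$. Hence

$$x^2\rho^{\gamma-1}\le\gamma(1-\kappa_k^*\rho)\rho^{\gamma-1}\le\lambda^{\gamma-1}.$$

The first inequality is strict unless $c=\pm v_{i_k}$. The second holds because the middle expression is largest at $\rho=\lambda$.

In both cases the only maximizers are $\pm v_{i_k}$. With (4), this proves (i) for $k+1$. ∎

**Lemma 4**
*Suppose that $i_1<\dots<i_m<i_{m+1}=p$ and that steps $1,\dots,m$ are admissible. Let $O^*$ be the set of gaps containing an odd number of the limit poles $1/\kappa_k^*$, $\kappa_k^*\ne0$. For small $\varepsilon$, the Ritz value $\theta_k$ lies in the interior of gap $i_k$, and the filter factors have pattern $\{i_1,\dots,i_m\}\setminus O^*$.*

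*Proof.* By lemma 3, $\theta_k\to\lambda_{i_k}$, and for small $\varepsilon$ the sequence is regular with $O=O^*$.

Fix $k$ and apply (8) with $\ell(\lambda)=\prod_{j\le m,\,j\ne k}(\lambda-\lambda_{i_j})$. The terms with index $i_j$, $j\le m$, $j\ne k$, vanish. The term with index $i_{m+1}=p$ has exact order $\varepsilon^{2m}$ and sign $(-1)^{m-1}$. The terms with index $i_l$, $l>m+1$, are $O(\varepsilon^{2m+2})$. Therefore, for small $\varepsilon$, the number

$$N(\lambda_{i_k})\ell(\lambda_{i_k})=\Big(1-\frac{\lambda_{i_k}}{\theta_k}\Big)\prod_{j\ne k}\Big[\Big(1-\frac{\lambda_{i_k}}{\theta_j}\Big)(\lambda_{i_k}-\lambda_{i_j})\Big]$$

has sign $(-1)^m$. Each of the $m-1$ square brackets is negative, so $\theta_k<\lambda_{i_k}$.

Thus $\theta_k$ lies in the interior of gap $i_k$. We have $G=\{i_1,\dots,i_m\}$, no filter factor equals one by (6), and theorem 3 gives the pattern. ∎

### Completion of the proof of theorem 4

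For (a), let $i_1<\dots<i_m$ be the elements of $C$, and let $i_{m+1}=p$. Since $\kappa_k^*\lambda_1\le\lambda_p/\lambda_{i_k}<1$, all steps are admissible and $O^*$ is empty. Lemma 4 gives the pattern $C$.

For (b), take $m=2$, $i_1=1$ and $i_2=p$. Step 1 is admissible. Let $(c,\kappa)$ be a limit point of the bounded family $(c_2,\kappa_2)$. By (3), $P_1Q_2c_2$ is a multiple of $P_1s$. Lemma 3 therefore gives

$$c\perp v_1,\qquad (I-\kappa A)c\in\operatorname{span}\{v_p\}.$$

Suppose that $\kappa\le1/\lambda_1$. Then $I-\kappa A$ is invertible on $v_1^\perp$, so $c=\pm v_p$. By (4) and $\gamma>\gamma_0$, this gives $\kappa=(1-1/\gamma)/\lambda_p>1/\lambda_1$, a contradiction.

Hence $\kappa_2>1/\lambda_1$ for small $\varepsilon$. By theorem 2(a), the second pole lies in $(\lambda_2,\lambda_1)$ and the first exceeds $\lambda_1$. The sequence is regular with $O=\{1\}$, and theorem 3 gives one crossing. ∎

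### Proof of theorem 5

We first decide where the Ritz values and poles should lie. Let $q=m-|C|$, and let $o_1<\dots<o_q$ be the $q$ smallest positive integers outside $C$. Put $J=o_q$, with $J=0$ if $q=0$. Since $\max C\ge m$, at least $q$ of the integers $1,\dots,m-1$ lie outside $C$, so $J\le m-1$.

List $C\cup\{o_1,\dots,o_q\}$ as $i_1<\dots<i_m$, put $i_{m+1}=p$, and complete the permutation arbitrarily. Note that $i_l=l$ for $l\le J$. Define

$$e_k=0\quad(k\le m-q),\qquad e_{m-q+t}=o_t\quad(1\le t\le q).$$

This sequence is non-decreasing. Because $o_t\le m-1-(q-t)$, we have $e_k\le\min(J,k-1)$. With $\lambda_0=\infty$, it suffices to arrange that

$$\lambda_{e_k+1}<1/\kappa_k^*<\lambda_{e_k},\qquad k=1,\dots,m. \tag{11}$$

Indeed, the eigenvalues above $1/\kappa_k^*$ then have indices $1,\dots,e_k$, and these are among $i_1,\dots,i_{k-1}$. So every step is admissible. Also $O^*=\{o_1,\dots,o_q\}$, and lemma 4 gives the pattern $C$.

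For (b), choose $\mu_k\in(\lambda_{e_k+1},\lambda_{e_k})$. As $e_k+1\le k\le i_k$, we have $\mu_k>\lambda_{i_k}$. The parameter $\gamma_k=\mu_k/(\mu_k-\lambda_{i_k})>1$ gives $1/\kappa_k^*=\mu_k$.

For (a), put $g=\gamma/(\gamma-1)>1$, so that $1/\kappa_k^*=g\lambda_{i_k}$. For $1\le j\le p$ let $e(j)=\max\{e_k:i_k\le j\}$, with an empty maximum equal to zero. This function is non-decreasing, $e(j)\le j-1$, and $e(i_k)=e_k$. We construct $\lambda_1>\dots>\lambda_p>0$ with

$$\lambda_{e(j)+1}<g\lambda_j<\lambda_{e(j)},\qquad j=1,\dots,p. \tag{12}$$

On a logarithmic scale this is the unit interval representation of Scott & Suppes (1958), and a short induction gives it directly.

Start with $\lambda_1=1$, and suppose that $\lambda_1,\dots,\lambda_{j-1}$ have been chosen. If $e(j)=j-1$, take any positive $\lambda_j<\lambda_{j-1}/g$. If $e(j)\le j-2$, choose $\lambda_j$ so that

$$\lambda_{e(j)+1}<g\lambda_j<\min\{\lambda_{e(j)},\,g\lambda_{j-1}\}.$$

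This is possible because $g\lambda_{j-1}>\lambda_{e(j-1)+1}\ge\lambda_{e(j)+1}$. In both cases $\lambda_j<\lambda_{j-1}$ and (12) holds.

Finally, take any $X$ for which $X^{\mathrm T}X$ has these eigenvalues. Then (12) with $j=i_k$ is (11). ∎
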